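# Minimax Optimality of the RLS Predictor and $H^\infty$ Prediction without a Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that the RLS (Recursive Least Squares) algorithm is exactly minimax for predicting an autoregression of unknown order that starts at rest. When run with as many taps as there are data, it has the smallest worst-case error among all deterministic predictors. This holds for every horizon, every disturbance energy and every criterion that increases with the sizes of the errors. We find the optimal error energy in closed form. In the same problem the worst-case error of LMS is infinite.

We then use the result to remove the model from $H^\infty$ prediction. Consider all linear time-invariant systems with $p$ noisy outputs, initially at rest, whose measurements can be predicted with energy gain $\gamma>1$ when the system is known. One predictor, given only $p$ and $\gamma$, has gain at most $2\gamma^{p+1}$ on all of them, whatever their order and whether or not they are stable. No predictor can guarantee less than $\gamma^{p+1}$.

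## 1 Introduction

An $H^\infty$ estimator needs no statistical description of the disturbances, but it does need a model of the system. An adaptive filter is meant to learn that model. Hassibi, Sayed and Kailath [1] linked the two subjects by proving that LMS is $H^\infty$ optimal for learning the weights of a linear regression. The $H^\infty$ norm of RLS, on the other hand, can be large [2]. These results explain the usual view that LMS is the robust algorithm, while RLS is optimal only on average.

The theorem of [1] takes the regressors as given and requires them to be bounded in terms of the step size. In linear prediction the regressors are past observations. They are produced by the disturbances and may grow exponentially, and the number of taps needed is unknown. This raises two questions. Which adaptive predictor is best in the worst case? And how much $H^\infty$ performance is lost when nothing about the system is known, not even its order?

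Earlier worst-case results restrict the data or the model class. The classical bounds for online regression and linear prediction depend on the magnitude of the data [3, 4, 5]. Ghai et al. [6] prove sublinear regret for least squares on fully observed, marginally stable systems with bounded adversarial noise. Pai and Zheng [7] obtain polylogarithmic regret under partial observation, when the model is known or its spectrum is real. Weak dependence on the hidden dimension is available under spectral restrictions [8]. These guarantees contain an additive term that grows with the horizon, so they do not bound an energy gain. Kjellqvist and Rantzer [9] treat minimax estimation for a finite set of candidate models.

In this paper we answer the first question exactly, for autoregressions starting at rest: the best predictor is RLS (Theorems 1 and 2). We answer the second within a factor of two, for time-invariant systems starting at rest and a known bound $\gamma$ on the optimal gain. Ignorance of the model raises the gain in predicting the measurements from $\gamma$ to between $\gamma^{p+1}$ and $2\gamma^{p+1}$ (Theorem 4). For a scalar output the gain is therefore essentially squared, and the order of the system plays no role. As an application, we obtain a bound of the form in [1], with gain arbitrarily close to one, for stationary regressors that the filter never sees (Theorem 5).

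The algebraic starting point is old. It is a form of the relation between the conversion factor and the prediction error energies in fast RLS algorithms [10]. To our knowledge its minimax consequences have not been drawn before.

Sec. 2 describes the algorithms and Sec. 3 poses the two problems. Sec. 4 collects the tools, and Sec. 5 proves the main results. Sec. 6 treats unobserved regressors and discusses the assumptions, and Sec. 7 gives some extensions. The worst-case data are constructed in the Appendix.

## 2 Adaptive Prediction

We observe vectors $y_0,y_1,\ldots\in\mathbb R^p$ that obey

$$y_i=\sum_{k=1}^{i}W_ky_{i-k}+v_i=Wh_i+v_i. \tag{1}$$

Here $W=[W_1\ W_2\ \cdots]$ and $\{v_i\}$ are unknown, and $h_i=\mathrm{col}(y_{i-1},\ldots,y_0,0,0,\ldots)$. The recursion need not be stable.

We write $|W|^2$ for the sum of the squared entries of $W$, and $*$ for the conjugate transpose. For a sequence, $\|v\|_N^2=\sum_{i=0}^N|v_i|^2$, and $\|v\|^2$ is the infinite sum.

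A *predictor* $\mathcal F$ is any deterministic rule $\hat y_i=\mathcal F_i(y_0,\ldots,y_{i-1})$. Its errors are $r_i=y_i-\hat y_i$. Each fixed $W$ defines a linear time-invariant (LTI) predictor $\hat y_i=Wh_i$.

### 2.1 The Least-Squares Predictor

Fix $\mu>0$, and let $\hat W_i$ minimize

$$J_i(W)=|W|^2+\mu\sum_{j=0}^i|y_j-Wh_j|^2, \tag{2}$$

with $\hat W_{-1}=0$. The RLS predictor is $\hat y_i=\hat W_{i-1}h_i$. This is the standard algorithm with zero initial guess and initial Riccati matrix $\mu I$. Only the first $i$ taps of $\hat W_i$ can be nonzero.

### 2.2 The Gradient Predictor

LMS uses instead the update $\hat W_i=\hat W_{i-1}+\mu r_ih_i^*$. For every step size, arbitrarily small weights and disturbances can make its errors arbitrarily large.

To see this, take $p=1$, $W_1=\cdots=W_n=2/n$ and all other taps zero, so that $|W|^2=4/n$. The polynomial $1-\sum W_k\zeta^k$ has a root in $(0,1)$. Hence the response $y$ to the single impulse $v_0=\epsilon$ is unbounded.

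Now add a second impulse $v_i=t$. The LMS error $r_{i+1}$ is a quadratic polynomial in $t$ with leading coefficient $-\mu y_{i-1}$. For some $t\in\{0,\pm\epsilon\}$ we therefore have $|r_{i+1}|\ge\mu\epsilon^2|y_{i-1}|/2$, and this is unbounded in $i$.

## 3 The Worst-Case Approach

We first measure the disturbances as in [1].

**Problem 1 (Minimax Adaptive Prediction)** *Given $E>0$, find a predictor that minimizes*

$$\sup\left\{\|r\|^2:\ \mu^{-1}|W|^2+\|v\|^2\le E\right\} \tag{3}$$

*in the model (1), and find the minimum.*

For the second problem, consider a time-invariant system that starts at rest:

$$z_i=\sum_{k=1}^iG_ku_{i-k},\qquad y_i=z_i+v_i. \tag{4}$$

The process noise $u$ and the measurement noise $v$ are unknown. The impulse response $G=\{G_k\}$ is any sequence of $p\times m$ matrices, for any $m$. This covers all time-invariant state-space models with zero initial state.

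**Definition 1 (Energy Gains)** *A predictor has $y$-gain at most $\Gamma$ on $G$ if*

$$\|y-\hat y\|_N^2\le\Gamma^2\left(\|u\|_N^2+\|v\|_N^2\right)\quad\text{for all }u,v,N.$$

*The $z$-gain is defined in the same way, with $z-\hat y$ on the left.*

The $z$-gain compares the prediction with the uncorrupted output. It is the a priori criterion of [1].

**Problem 2 ($H^\infty$ Prediction without a Model)** *Let $\mathcal S_y(p,\gamma)$ be the set of systems with $p$ outputs on which some predictor, designed for that system, has $y$-gain at most $\gamma$. Find*

$$\Gamma_y(p,\gamma)=\inf_{\mathcal F}\ \sup_{G\in\mathcal S_y(p,\gamma)}\ (y\text{-gain of }\mathcal F\text{ on }G).$$

*Find also $\Gamma_z(p,\gamma)$, defined with the $z$-gain and the corresponding set $\mathcal S_z(p,\gamma)$.*

It is not obvious that these numbers are finite. The sets contain systems of every order, and the definition allows no additive cost for learning.

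## 4 Preliminary Results

### 4.1 A Closed Recursion for RLS

Define the $p\times p$ matrices $Q_{-1}=I$ and

$$Q_i=I+\hat W_i\hat W_i^*+\mu\sum_{j=0}^i(y_j-\hat W_ih_j)(y_j-\hat W_ih_j)^*.$$

Then

$$\operatorname{tr}Q_i=p+\min_WJ_i(W). \tag{5}$$

We write $Q_i(\mu)$ when the parameter varies and the data are fixed.

**Lemma 1 (Energy Recursion)** *For every data sequence, the RLS errors satisfy*

$$Q_i=Q_{i-1}+\frac{\mu\,r_ir_i^*}{\det Q_{i-1}}. \tag{6}$$

*Moreover, $Q_i(\mu)$ is nondecreasing in $\mu$ in the semidefinite order, and $(\det Q_i(\mu)-1)/\mu$ is nonincreasing in $\mu$.*

**Proof:** Put $\Phi_i=I+\mu\sum_{j\le i}h_jh_j^*$ and $X_i=\mu\sum_{j\le i}y_jh_j^*$. The matrix $\Phi_i$ equals the identity outside a finite block, so its inverse and determinant are well defined. Completing the square gives

$$I+WW^*+\mu\sum_{j\le i}(y_j-Wh_j)(y_j-Wh_j)^*=Q_i+(W-\hat W_i)\Phi_i(W-\hat W_i)^*, \tag{7}$$

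where $\hat W_i=X_i\Phi_i^{-1}$ and $Q_i=I+\mu\sum_{j\le i}y_jy_j^*-X_i\Phi_i^{-1}X_i^*$.

Since $h_0=0$ and $h_{j+1}=\mathrm{col}(y_j,h_j)$,

$$\Phi_{i+1}=\begin{bmatrix}I+\mu\sum_{j\le i}y_jy_j^*&X_i\\X_i^*&\Phi_i\end{bmatrix}.$$

Taking a Schur complement gives $\det\Phi_{i+1}=\det Q_i\det\Phi_i$. We also have $\Phi_{i+1}=\Phi_i+\mu h_{i+1}h_{i+1}^*$. Therefore

$$\det Q_i=1+\mu h_{i+1}^*\Phi_i^{-1}h_{i+1}, \tag{8}$$

which holds for $i=-1$ as well.

By (7), $Q_i$ is the least value, in the semidefinite order, of

$$Q_{i-1}+U\Phi_{i-1}U^*+\mu(r_i-Uh_i)(r_i-Uh_i)^*$$

as $U=W-\hat W_{i-1}$ varies. That value is $Q_{i-1}+\mu r_ir_i^*/(1+\mu h_i^*\Phi_{i-1}^{-1}h_i)$, and (8) turns it into (6).

The left side of (7) increases with $\mu$ for each $W$, so its least value $Q_i$ does too. Finally, $\Phi_i$ increases with $\mu$, so (8) gives the last claim. ∎

The data enter (6) only through the errors, and the signs of the errors do not enter at all. The next lemma, proved in the Appendix, supplies data for the lower bounds. Put

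$$\nu(q)=\frac p{p+1}\left(q-q^{-p}\right).$$

**Lemma 2 (Worst-Case Data)** *Let $\mu=1$, $q>1$, $n\ge1$ and $N=2^{np-1}-1$. There are positive numbers $V_n,L_n$, depending only on $p,q,n$, such that $V_n\to\nu(q)$ and $L_n\to q^p\nu(q)$ as $n\to\infty$, with the following property. For every predictor $\mathcal F$ there are data $y_0,\ldots,y_N$ for which:*

*(a) the errors of $\mathcal F$ have energy at least $L_n$;*

*(b) $Q_N=qI$ and $\|y-\hat W_Nh\|_N^2=V_n$;*

*(c) the polynomials*

$$A(\zeta)=I-\sum_{k=1}^N\hat W_{N,k}\zeta^k,\qquad B(\zeta)=\sum_{j=0}^N(y_j-\hat W_Nh_j)\zeta^j$$

*satisfy $AA^*+BB^*=qI$ on $|\zeta|=1$.*

### 4.2 Two Reductions for State-Space Models

The first reduction uses the familiar device of averaging over time shifts.

**Lemma 3 (Time-Invariant Predictors Suffice)** *If $G\in\mathcal S_y(p,\gamma)$, then some LTI predictor with $|W|^2\le p(\gamma^2-1)$ has $y$-gain at most $\gamma$ on $G$.*

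**Proof:** Let $\mathcal G$ be the lower triangular block Toeplitz matrix that maps $u$ to $z$. Block Gram–Schmidt gives a lower triangular $M$, with identity diagonal blocks, such that the block rows $T_i$ of $T=M[\mathcal G\ \ I]$ are mutually orthogonal. Put $R_i=T_iT_i^*$.

For $x\in\mathbb R^p$, the disturbances $\mathrm{col}(u,v)=\pm T_i^*x$ have energy $x^*R_ix$. They produce $y_0=\cdots=y_{i-1}=0$ and $y_i=\pm R_ix$. Any predictor makes the same prediction at time $i$ for both signs. Hence $|R_ix|^2\le\gamma^2x^*R_ix$, which means that $R_i\le\gamma^2I$. It follows that $T$ has norm at most $\gamma$, and by causality

$$\|My\|_N^2\le\gamma^2\left(\|u\|_N^2+\|v\|_N^2\right). \tag{9}$$

Delaying the disturbances by $k$ steps delays $y$ by $k$ steps. So (9) also holds for the matrix $M^{(k)}$ with blocks $M_{i+k,j+k}$, and by convexity for the averages $\frac1n\sum_{k<n}M^{(k)}$.

Taking $u=0$ in (9) shows that the blocks of $M$ are uniformly bounded. A subsequence of the averages therefore converges blockwise. The limit satisfies (9). It is Toeplitz, because adjacent blocks on a diagonal of the $n$th average differ by $O(1/n)$. Call its blocks $I,-W_1,-W_2,\ldots$.

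Finally, apply (9) for this limit with $u=0$ and with $v$ a unit impulse in each of the $p$ coordinates in turn. Adding the results gives $p+|W|^2\le p\gamma^2$. ∎

The second reduction is a loop transformation that exchanges the two criteria. For $\Gamma>1$ put $\theta=\theta(\Gamma)=1-\Gamma^{-2}$. The relations

$$y_i'=y_i-(1-\theta)\hat y_i,\qquad \hat y_i'=\theta\hat y_i \tag{10}$$

can be solved recursively in either direction. They pair each predictor $\mathcal F:y\mapsto\hat y$ with a predictor $\mathcal F':y'\mapsto\hat y'$, and they make $y\mapsto y'$ a bijection.

**Lemma 4 (Change of Criterion)** *Under (10), every sequence $z$ satisfies*

$$\Gamma^2|y_i'-\theta z_i|^2-|y_i'-\hat y_i'|^2=\theta\left(\Gamma^2|y_i-z_i|^2-|z_i-\hat y_i|^2\right). \tag{11}$$

*Consequently, $\mathcal F$ has $z$-gain at most $\Gamma$ on $G$ if, and only if, $\mathcal F'$ has $y$-gain at most $\Gamma$ on $\sqrt\theta\,G$.*

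**Proof:** Put $r=y_i-\hat y_i=y_i'-\hat y_i'$ and $v=y_i-z_i$. Then $y_i'-\theta z_i=(1-\theta)r+\theta v$, whose squared length is

$$(1-\theta)|r|^2+\theta|v|^2-\theta(1-\theta)|r-v|^2.$$

Since $\Gamma^2(1-\theta)=1$, this gives (11). If $z$ is the response of $G$ to $u$, then $\theta z$ is the response of $\sqrt\theta\,G$ to $\sqrt\theta\,u$. Summing (11) and adding $\theta\Gamma^2\|u\|_N^2$ to both sides proves the equivalence. ∎

## 5 Main Results

### 5.1 The RLS Algorithm

**Theorem 1 (Minimax Optimality of RLS)** *Consider the model (1) with $\mu^{-1}|W|^2+\|v\|^2\le E$.*

*(a) For every $E$, every $N$ and every function $\psi$ that is nondecreasing in each argument, RLS with parameter $\mu$ minimizes the worst-case value of $\psi(|r_0|,\ldots,|r_N|)$ over all predictors.*

*(b) RLS solves Problem 1 for every $E$, and the minimum of (3) is*

$$\frac{p}{(p+1)\mu}\left[\left(1+\frac{\mu E}p\right)^{p+1}-1\right]. \tag{12}$$

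For a scalar signal, (12) is simply $E+\mu E^2/2$. The optimal gain thus tends to one for small disturbances, and it is finite for all $E$, even when the observations grow exponentially.

**Proof:** (a) Take any admissible $(W,v)$, with data $y$ and RLS errors $r_i$, and let $\mathcal F$ be any predictor. We construct new data $\tilde y$ recursively.

Given $\tilde y_0,\ldots,\tilde y_{i-1}$, let $a_i$ be the RLS prediction and $b_i$ the prediction of $\mathcal F$. Put $\tilde y_i=a_i+\sigma_ir_i$, where $\sigma_i=\pm1$ is chosen so that $\sigma_ir_i^*(a_i-b_i)\ge0$. Then

$$|\tilde y_i-b_i|\ge|r_i|\quad\text{for every }i.$$

The RLS errors on $\tilde y$ are $\sigma_ir_i$, so by (6) the two data sequences have the same $Q_N$. By (5) they have the same $\min J_N$, which is at most $\mu E$. Hence $\tilde y_0,\ldots,\tilde y_N$ is generated by an admissible pair: its least-squares weights and its residuals, with zero disturbance after time $N$. On this pair $\mathcal F$ incurs a value of $\psi$ at least as large as that of RLS on $(W,v)$.

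(b) Let $q_i=\operatorname{tr}Q_i/p$, a nondecreasing sequence with $q_{-1}=1$. Take the trace in (6) and use $\det Q_{i-1}\le q_{i-1}^p$. This gives

$$\mu|r_i|^2\le p\,q_{i-1}^p(q_i-q_{i-1})\le\frac p{p+1}\left(q_i^{p+1}-q_{i-1}^{p+1}\right).$$

By (5), $q_N\le1+\mu E/p$. Summing shows that RLS achieves the bound (12).

For the converse, rescale the data so that $\mu=1$, and apply Lemma 2 with $q=1+E/p$. The resulting data have $\min J_N=E$. They force an error energy of at least $L_n$, and $L_n$ tends to (12). ∎

The problem can also be solved exactly when the weights and the noise are bounded separately.

**Theorem 2 (Exact Gain at a Given Noise Level)** *Let $w,V>0$, and let $q>1$ be the solution of*

$$\frac{pq+q^{-p}}{p+1}=1+\frac wp. \tag{13}$$

*Then, in the model (1),*

$$\inf_{\mathcal F}\ \sup\left\{\|r\|^2:\ |W|^2\le w,\ \|v\|^2\le V\right\}=q^pV,$$

*and RLS with $\mu=\nu(q)/V$ attains the infimum. For $p=1$ the factor is $q=1+w+\sqrt{w^2+2w}$.*

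**Proof:** Equation (13) says that $w=p(q-1)-\nu(q)$. The right side increases strictly from $0$ to $\infty$ on $q\ge1$, so the solution exists and is unique. With the stated $\mu$ we have $|W|^2+\mu\|v\|^2\le p(q-1)$. Then (12) gives $\|r\|^2\le q^p\nu(q)/\mu=q^pV$.

Conversely, fix $\mathcal F$ and $1<q'<q$, and let $V_n,L_n$ be the numbers of Lemma 2 for $q'$. Put $a=\sqrt{V/V_n}$ and apply the lemma to the predictor $y\mapsto a^{-1}\mathcal F(ay)$. For large $n$,

$$|\hat W_N|^2=p(q'-1)-V_n<w.$$

The data $ay$ are generated by $\hat W_N$ with noise energy $V$. On them $\mathcal F$ has error energy at least $VL_n/V_n$. Let $n\to\infty$ and then $q'\to q$. ∎

### 5.2 A Self-Scaled RLS Algorithm

A bound on the energy gain must hold at all noise levels at once. We obtain one by letting the data determine $\mu$.

Fix a level $K>p$. Suppose that $y_0,\ldots,y_i$ are not all zero. The residual at the first nonzero sample does not depend on $W$. Hence $\operatorname{tr}Q_i(\mu)$ increases continuously and strictly from $p$ to $\infty$ with $\mu$. Define $\mu_i$ by

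$$\operatorname{tr}Q_i(\mu_i)=K. \tag{14}$$

The *self-scaled RLS* predictor computes $\hat y_{i+1}$ from the least-squares problem (2) with $\mu=\mu_i$. Until a nonzero sample has been seen, it predicts zero.

**Theorem 3 (Self-Scaled RLS)** *Let $w>0$, $\rho=1+w/p$ and $K=(p+1)\rho$. For every data sequence, every $N$ and every $W$ with $|W|^2\le w$,*

$$\|y-\hat y\|_N^2\le4\rho^p\,\|y-Wh\|_N^2. \tag{15}$$

*If $p=1$ and we take instead $K=\rho+\sqrt{\rho^2-\rho}$, the factor $4\rho$ improves to $(\sqrt{1+w}+\sqrt w)^2$.*

**Proof:** Put $\lambda_i=1/\mu_i$, with $\lambda_i=0$ before the first nonzero sample. Let $\kappa=4\rho^{p+1}$. We claim that

$$|r_i|^2\le\kappa(\lambda_i-\lambda_{i-1}). \tag{16}$$

Before the first nonzero sample both sides vanish. At that sample $|r_i|^2=(K-p)\lambda_i$, and $K-p\le\rho^{p+1}$ by Bernoulli's inequality.

At a later time write $\mu=\mu_{i-1}$, $\mu'=\mu_i$ and

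$$Q=Q_{i-1}(\mu),\qquad Q^+=Q_i(\mu),\qquad Q'=Q_i(\mu').$$

By (6), $Q^+\ge Q$ and $\operatorname{tr}Q^+=K+x$, where $x=\mu|r_i|^2/\det Q$. Hence $\mu'\le\mu$, and Lemma 1 gives $Q^+\ge Q'$.

Let $X$ be whichever of $Q,Q'$ has the larger determinant, and let $\xi_1\ge\cdots\ge\xi_p$ be its eigenvalues. They sum to $K$. The arithmetic-geometric mean inequality for $\xi_1/2,\xi_1/2,\xi_2,\ldots,\xi_p$ gives $\xi_1\det X\le\kappa$. Since $Q^+-X$ is positive semidefinite with trace $x$,

$$\det Q^+\ge\det X\left(1+\frac x{\xi_1}\right)\ge\det X+\frac{x(\det X)^2}\kappa\ge\det Q'\left(1+\frac{\mu|r_i|^2}\kappa\right).$$

By Lemma 1, $\det Q_i(\mu)/\mu$ is nonincreasing in $\mu$, so $\det Q^+/\det Q'\le\mu/\mu'$. Thus $\mu|r_i|^2/\kappa\le\mu/\mu'-1$, which is (16).

Summing (16) gives $\|r\|_N^2\le\kappa\lambda_N$. If $\lambda_N>0$, then (5) and (14) give $K\le p\rho+\mu_N\|y-Wh\|_N^2$. Therefore

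$$\lambda_N\le\frac{\|y-Wh\|_N^2}{K-p\rho}. \tag{17}$$

As $K-p\rho=\rho$, this proves (15).

Now let $p=1$ and take any $K>\rho$. Then $Q=Q'=K$ and $Q^+=K+\mu r_i^2/K$. Lemma 1 gives $(Q^+-1)/\mu\le(K-1)/\mu'$, which is (16) with $\kappa=K(K-1)$. This constant also covers the first nonzero sample. By (17) the factor in (15) becomes $K(K-1)/(K-\rho)$. For the stated $K$ it equals $(\sqrt\rho+\sqrt{\rho-1})^2$. ∎

### 5.3 Unknown State-Space Models

**Theorem 4 ($H^\infty$ Prediction without a Model)** *For every $p\ge1$ and $\gamma>1$, the optimal gains in Problem 2 satisfy*

$$\gamma^{p+1}\le\Gamma_y(p,\gamma)\le2\gamma^{p+1}, \tag{18}$$

$$\gamma^{p+1}\le\Gamma_z(p,\gamma)\le\frac{2\gamma^{p+1}}{\sqrt{1-\gamma^{-2}}}. \tag{19}$$

*Self-scaled RLS with $K=(p+1)\gamma^2$ guarantees the upper bound in (18). Both lower bounds hold already for finite-dimensional systems with one input.*

**Proof:** *Upper bound in (18).* Let $G\in\mathcal S_y(p,\gamma)$, and take $W$ from Lemma 3. Theorem 3 applies with $\rho=\gamma^2$ and gives

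$$\|y-\hat y\|_N^2\le4\gamma^{2p}\|y-Wh\|_N^2\le4\gamma^{2p+2}\left(\|u\|_N^2+\|v\|_N^2\right).$$

*Lower bound in (18).* Fix $\mathcal F$, and put $q=\gamma^2$ and $N=2^{np-1}-1$. Apply Lemma 2 to the predictor obtained from $\mathcal F$ by first feeding it $N+1$ zero samples. Identify sequences with power series in the delay $\zeta$, and define

$$G=\zeta A^{-1}B,\qquad P=[\,\zeta B\ \ \ A\,].$$

Since $A(0)=I$, the system $G$ is rational and strictly causal, and it has one input. Its measurements satisfy $Ay=P\,\mathrm{col}(u,v)$. By Lemma 2(c), $PP^*=qI$ on the unit circle. The LTI predictor whose error is $Ay$ therefore has gain at most $\gamma$, so $G\in\mathcal S_y(p,\gamma)$.

Apply the disturbance

$$\mathrm{col}(u,v)=q^{-1}\zeta^{N+1}P(1/\zeta)^{\mathsf T}B(\zeta).$$

This is a polynomial, because $\deg P\le N+1$. By Parseval's identity its energy is $V_n/q$. The measurements it produces are $\zeta^{N+1}A^{-1}B$. By the definition of $B$, they consist of $N+1$ zeros followed by a sequence that begins with the data of Lemma 2. The squared gain of $\mathcal F$ on $G$ is thus at least $qL_n/V_n$, which tends to $q^{p+1}$.

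*The bounds (19).* Rescaling $u$ shows that a predictor with $y$-gain at most $\Gamma$ on $G$ has $y$-gain at most $\max(1,s)\Gamma$ on $sG$, for $s>0$. Also, by Lemma 4,

$$G\in\mathcal S_z(p,\gamma)\iff\sqrt{\theta(\gamma)}\,G\in\mathcal S_y(p,\gamma).$$

Put $\Gamma=2\gamma^{p+1}/\sqrt{\theta(\gamma)}$. For $G\in\mathcal S_z(p,\gamma)$, self-scaled RLS has $y$-gain at most $2\gamma^{p+1}$ on $\sqrt{\theta(\gamma)}\,G$. Hence it has $y$-gain at most $\Gamma$ on $\sqrt{\theta(\Gamma)}\,G$. Its partner under (10) has $z$-gain at most $\Gamma$ on $G$.

Conversely, suppose that $\mathcal F$ has $z$-gain at most $\Gamma<\gamma^{p+1}$ on all finite-dimensional, single-input members of $\mathcal S_z(p,\gamma)$. We may assume that $\Gamma\ge\gamma$. For each such $G$, the partner $\mathcal F'$ has $y$-gain at most $\Gamma$ on $\sqrt{\theta(\Gamma)}\,G$, and hence on $\sqrt{\theta(\gamma)}\,G$. This contradicts the lower bound just proved. ∎

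## 6 An Example: Unobserved Regressors

Return to the regression $y_i=g_ix+v_i$ studied in [1], with scalar observations, row regressors $g_i$ and an unknown vector $x$. Call the regressors *stationary* if they have unit length and $g_ig_j^*$ depends only on $i-j$. LMS needs to see the $g_i$. The following filter sees only the $y_i$.

**Theorem 5 (Nearly Unit Gain without the Regressors)** *For each $0<\delta\le1$ there is a predictor, depending only on $\delta$, such that*

$$\sum_{i=0}^N|g_ix-\hat y_i|^2\le(1+\delta)\|v\|_N^2+\frac8\delta|x|^2 \tag{20}$$

*for all stationary regressors of any dimension and all $x,v,N$.*

**Proof:** Put $\epsilon=\delta/4$ and $\eta=2\epsilon^2$. Run LMS on an arbitrary sequence $y'$, with regressors $g_i$, step size $\eta$ and zero initial guess. Its predictions satisfy

$$\check z_i=\eta\sum_{j<i}g_ig_j^*(y_j'-\check z_j).$$

By stationarity this is an LTI predictor; call its weights $W$. Summing the LMS energy identity [1, Appendix A.2] gives, for every vector $x'$,

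$$\|gx'-\check z\|_N^2+(1-\eta)\|y'-\check z\|_N^2\le\eta^{-1}|x'|^2+\|y'-gx'\|_N^2. \tag{21}$$

With $x'=0$ and $y'$ a unit impulse, this yields $|W|^2+(1-\eta)(1+|W|^2)\le1$. Hence $|W|^2\le w$, where $w=\epsilon^2/(1-\epsilon^2)$.

Let $\mathcal F'$ be the scalar predictor in the second part of Theorem 3 for this $w$. Its factor is $(1+\epsilon)/(1-\epsilon)$. Combining this with (21),

$$\|y'-\hat y'\|_N^2\le\Gamma^2\left(\eta^{-1}|x'|^2+\|y'-gx'\|_N^2\right),\qquad\Gamma^2=\frac{1+\epsilon}{(1-\epsilon)(1-2\epsilon^2)}.$$

Let $\mathcal F$ be its partner under (10). Take $z=gx$ and $x'=\theta x$, and sum (11). The result is

$$\|z-\hat y\|_N^2\le\Gamma^2\|v\|_N^2+(\Gamma^2-1)\eta^{-1}|x|^2.$$

For $\epsilon\le1/4$ we have $\Gamma^2\le1+4\epsilon$, and (20) follows. ∎

For instance, let $z_i=\sum_ka_k\cos(\omega_ki+\phi_k)$ with $a_k>0$ and $a=\sum_ka_k$. Let the $k$th pair of entries of $g_i$ be $\sqrt{a_k/a}\,(\cos\omega_ki,\ \sin\omega_ki)$. These regressors are stationary, and $z_i=g_ix$ with $|x|=a$. So one filter predicts every sum of sinusoids with error energy at most $(1+\delta)\|v\|^2+8a^2/\delta$. The bound does not involve the number of sinusoids, their separation or the horizon.

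### 6.1 Discussion

*Gain exactly one is impossible in Theorem 5.* Suppose that $\|z-\hat y\|_N^2\le\|y-z\|_N^2+C$ for all data, all $N$ and all $z_i=\pm\cos\omega i$. Feed the predictor $y_i=\hat y_i+\sigma_i/\sqrt{N+1}$, with independent random signs $\sigma_i$. Expand the squares, maximize over $z$ and take expectations. This gives

$$\frac2{\sqrt{N+1}}\ \mathbb E\max_\omega\left|\sum_{i=0}^N\sigma_i\cos\omega i\right|\le C+1.$$

By the theorem of Salem and Zygmund [11], the maximum is almost surely at least a positive constant times $\sqrt{N\log N}$ for all large $N$. Fatou's lemma now gives a contradiction.

*A bound on $\gamma$ must be supplied in Theorem 4.* Suppose that a scalar predictor has finite $y$-gain $\Gamma_0$ on $G=0$. Considering the continuation $y_i=0$ shows that $|\hat y_i|\le\Gamma_0\|y\|_{i-1}$ on all data. Now take $G_k=a^{k-1}$ with $a>1$, a unit impulse $u$ and $v=0$. Then $|\hat y_i|\le\Gamma_0|y_i|/\sqrt{a^2-1}$, so the errors diverge when $a$ is large. Thus no predictor has finite gain on every system of order at most one.

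## 7 Further Remarks

### Initial Conditions

Theorem 3 holds for all data. A nonzero initial state therefore enters its bound only through the transient error of the LTI predictor used for comparison.

### A Fixed Number of Taps

The memory of our predictors grows with time. If $W$ is known to have at most $n$ taps, ordinary RLS with $n$ taps still guarantees (12). Indeed, the block matrix in the proof of Lemma 1 is then at least $I$ and contains $\Phi_{i+1}$ as a principal submatrix. Hence (8) holds with $\ge$ in place of equality, which suffices for the upper bound in Theorem 1(b).

### Persistent Disturbances

Let $0<\alpha<1$. Apply Theorem 3 to the data $\alpha^{-i}y_i$ and rescale the predictions. Whenever $\sum_k\alpha^{-2k}|W_k|^2\le w$, we obtain

$$|y_i-\hat y_i|^2\le4\rho^p\sum_{j=0}^i\alpha^{2(i-j)}|y_j-Wh_j|^2.$$

The errors are therefore bounded whenever those of one such LTI predictor are bounded, whatever the spectrum of the system.

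Pai and Zheng [7, Theorem 2] prove $O(\log^2N)$ regret against strongly stable Luenberger predictors, for observable, marginally stable systems with bounded disturbances, provided that a prediction with bounded errors is available as a hint. They leave open the construction of a model-free hint when there are complex marginal eigenvalues. The inequality above supplies one, given only bounds on the size and decay rate of the weights of a Luenberger predictor.

## 8 Conclusion

For linear prediction from rest, the roles of the two classical adaptive algorithms are reversed: LMS has unbounded worst-case error, and RLS is exactly minimax. The same recursion shows that the cost of not knowing a time-invariant model is governed by its optimal gain and its number of outputs, and not by its order. Theorems 1 and 2 give exact values. In (18) the exponent is exact, while the constant, which lies between one and two, remains undetermined.

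## A Construction of the Worst-Case Data

We prove Lemma 2, so $\mu=1$ throughout. The recursion below is of Levinson type. For $p=1$ it is, up to normalization, the recursion of the $SU(2)$ nonlinear Fourier series (see [12]). The use of widely spaced times to separate supports comes from the Rudin–Shapiro construction, as used by Fournier [13].

### A.1 A Lossless Form of RLS

Let $r_i$ be the RLS errors on a data sequence $y$, and put $c_i=\det Q_i$. By (6), $c_i=c_{i-1}+r_i^*Q_{i-1}^{-1}r_i$. Define polynomial matrices of size $p+1$ by $\Theta_{-1}=I$ and

$$\Theta_i=\begin{bmatrix}A_i&B_i\\C_i&D_i\end{bmatrix}=\begin{bmatrix}I&0\\0&\zeta\end{bmatrix}S_i\,\Theta_{i-1},\qquad S_i=\begin{bmatrix}I&r_i/c_{i-1}\\-r_i^*Q_{i-1}^{-1}&1\end{bmatrix}. \tag{22}$$

By induction, $A_i(0)=I$ and $C_i(0)=0$. For $i\ge0$, the polynomials $A_i,B_i$ have degree at most $i$, and $C_i,D_i$ have degree at most $i+1$.

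Direct multiplication gives $S_i\,\mathrm{diag}(Q_{i-1},c_{i-1})\,S_i^*=\mathrm{diag}(Q_i,c_i)$. Hence

$$\Theta_i\Theta_i^*=\mathrm{diag}(Q_i,c_i)\quad\text{on }|\zeta|=1. \tag{23}$$

We claim that

$$A_i=I-\sum_k\hat W_{i,k}\zeta^k,\qquad A_iy-B_i=O(\zeta^{i+1}),\qquad C_iy-D_i=-c_i\zeta^{i+1}+O(\zeta^{i+2}). \tag{24}$$

This is clear for $i=-1$. If it holds for $i-1$, then

$$\Theta_{i-1}\,\mathrm{col}(y,-1)=\zeta^i\,\mathrm{col}(r_i,-c_{i-1})+O(\zeta^{i+1}).$$

The matrix $S_i$ maps $\mathrm{col}(r_i,-c_{i-1})$ to $\mathrm{col}(0,-c_i)$. This proves the last two assertions for $i$.

In particular, the coefficients of $B_i$ are the residuals up to time $i$ of the LTI predictor $I-A_i$. By (23) and Parseval's identity, the squared coefficients of $A_i$ and $B_i$ sum to $\operatorname{tr}Q_i$. By (5), this predictor minimizes $J_i$. The minimizer is unique, so the first assertion follows.

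### A.2 Choice of the Errors

Choose $s>0$ with $(1+s^2)^n=q$. We specify the data by prescribing their RLS errors.

Call the $np$ times $2^l-1$, $0\le l<np$, *active*. Assign the coordinates $j=1,\ldots,p$ to them cyclically, so that there are $n$ cycles. At all other times put $r_i=0$. At an active time with coordinate $j$ put

$$r_i=\pm s\sqrt{c\,Q_{jj}}\;e_j,$$

where $Q=Q_{i-1}$, $c=c_{i-1}$ and $e_j$ is the $j$th unit vector. Choose the sign as in the proof of Theorem 1(a), so that the error of $\mathcal F$ has length at least $|r_i|$.

By (6), $Q$ stays diagonal, and an active step multiplies $Q_{jj}$ and $c$ by $1+s^2$. Hence $Q_N=qI$. Together with (23) and (24), this proves (c).

In cycle $k=0,\ldots,n-1$, the step with coordinate $j$ has $|r_i|^2=s^2(1+s^2)^{k(p+1)+j-1}$. The sum of these terms is

$$L_n=\frac{(1+s^2)^p-1}{(1+s^2)^{p+1}-1}\left(q^{p+1}-1\right).$$

As $n\to\infty$ this tends to $\frac p{p+1}(q^{p+1}-1)=q^p\nu(q)$, which proves (a).

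It remains to compute the energy of the coefficients of $B_N$. An inactive step leaves $B$ unchanged and multiplies $D$ by $\zeta$. After an active time $a$, the next one is $2a+1$. Just before it, $B$ has degree at most $a$, while $D$ is divisible by $\zeta^{a+1}$. Their coefficient sequences are thus orthogonal at every active step. This includes the first step, where $B=0$.

Let $B^{(j)}$ be the $j$th entry of $B$. By (22), an active step with coordinate $j$ performs the simultaneous updates

$$B^{(j)}\leftarrow B^{(j)}\pm s\sqrt{Q_{jj}/c}\;D,\qquad D\leftarrow\zeta\left(D\mp s\sqrt{c/Q_{jj}}\;B^{(j)}\right).$$

Put $\beta_j=\|B^{(j)}\|^2/Q_{jj}$ and $\beta_0=\|D\|^2/c$, where the norms are those of the coefficient sequences. By orthogonality,

$$\beta_j\leftarrow\frac{\beta_j+s^2\beta_0}{1+s^2},\qquad\beta_0\leftarrow\frac{\beta_0+s^2\beta_j}{1+s^2}.$$

Initially $\beta_0=1$ and $\beta_1=\cdots=\beta_p=0$. The signs do not appear in these updates, so $V_n=\|B_N\|^2>0$ does not depend on $\mathcal F$.

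One cycle multiplies the vector $(\beta_0,\ldots,\beta_p)$ by a fixed matrix $I+s^2\Lambda+O(s^4)$, where $\Lambda$ is the matrix of the linear system

$$\dot\beta_j=\beta_0-\beta_j\quad(1\le j\le p),\qquad\dot\beta_0=\sum_{j=1}^p(\beta_j-\beta_0).$$

Since $ns^2\to\log q$, the product over the $n$ cycles converges to $e^{\Lambda\log q}$.

In the solution of this system, $\beta_1,\ldots,\beta_p$ are equal. At time $t$ we have $\beta_0+p\beta_1=1$ and $\beta_0-\beta_1=e^{-(p+1)t}$. Therefore

$$V_n=q\sum_{j=1}^p\beta_j\ \longrightarrow\ \frac{pq}{p+1}\left(1-q^{-(p+1)}\right)=\nu(q).$$

This proves (b) and completes the proof of Lemma 2. ∎
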